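# Near-Optimal Distributed Triangle, Simplex and Clique Enumeration in Hypergraphs of Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamson, Rosenbaum and Spirakis introduced five models of distributed computation in which each hyperedge is a communication channel. They asked whether, in the strongest of these models and for bounded rank $r$, triangles can be enumerated in $\widetilde O(n^{1/3})$ rounds and simplices in $\widetilde O(n^{1/(r+1)})$ rounds. Their triangle algorithm takes $\widetilde O(n^{r-5/3})$ rounds in expectation. For every constant rank, we (1) answer both questions affirmatively, with deterministic algorithms for all five models; (2) obtain a near-optimal simplex enumeration algorithm for the PRIMAL CONGEST model; and (3) determine, up to polylogarithmic factors, the complexity in the five models of enumerating $k$-cliques in $r$-uniform hypergraphs, for all constants $k>r\ge3$. This complexity is $\widetilde\Theta(n^{1-1/r})$ if $2r\le k\le r^2$, and $\widetilde\Theta(n^{1-r/k})$ otherwise.

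## 1 Introduction

In the CONGEST model, the $n$ vertices of a graph exchange $O(\log n)$-bit messages along its edges in synchronous rounds. Enumerating small cliques is a standard measure of what this bandwidth limit costs, since with unbounded messages one round would suffice. For graphs, the answer is known up to polylogarithmic factors: $k$-cliques take $\widetilde\Theta(n^{1-2/k})$ rounds [4, 8, 9, 15, 18].

Adamson, Rosenbaum and Spirakis [2] extended this study to networks that are hypergraphs. In their PRIMAL CONGEST (PC) model, two adjacent vertices exchange one message per round. In their EDGE CLIQUE (EC) model, they exchange one message per round through *each* edge containing both. They also define four restrictions of EC, which are equivalent to it when the rank is bounded. We call these five the **edge models**.

The main theorem of [2] gives tight bounds for triangle and simplex enumeration in the all-to-all CLIQUE model, and nearly tight bounds for triangles in PC. For triangles in EC it leaves a gap between $\Omega(n^{1/3}/\log n)$ and $\widetilde O(n^{r-5/3})$, where $r$ is the rank. Question 1 of [2] asks whether the EC lower bounds for triangles and simplices can be attained up to polylogarithmic factors. We show that they can.

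### 1.1 Our Contributions

Unless stated otherwise, the rank $r$ and the clique size $k$ are constants. Our algorithms are deterministic and output each object exactly once. The lower bounds hold for randomized algorithms.

**Theorem 1 (Informal).** *For every constant $r\ge2$, triangle enumeration in hypergraphs of rank $r$ and simplex enumeration in $r$-uniform hypergraphs can be solved deterministically within the bounds in the last column.*

| Task | Model | Lower bound [2] | Upper bound [2] | This paper |
|---|---|---|---|---|
| Triangles | edge models | $\widetilde\Omega(n^{1/3})$ | $\widetilde O(n^{r-5/3})$, randomized | $\widetilde O(n^{1/3})$ |
| Simplices | edge models | $\widetilde\Omega(n^{1/(r+1)})$ | $O(n^{r-1})$ | $\widetilde O(n^{1/(r+1)})$ |
| Simplices | PC | $\widetilde\Omega(n^{r-2+1/(r+1)})$ | $O(n^{r-1})$ | $\widetilde O(n^{r-2+1/(r+1)})$ |
| Triangles | PC | $\widetilde\Omega(n^{r-5/3})$ | $\widetilde O(n^{r-5/3})$, randomized | $\widetilde O(n^{r-5/3})$ |

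The entries $O(n^{r-1})$ come from the algorithm of [2] whose running time is linear in the maximum degree.

Theorem 1 is a special case of a result about *$(k,s)$-cliques*, which consist of $k$ vertices and a separate edge covering each $s$ of them. For $s<k<2s$ and any constant rank $r\ge s$, enumerating these takes $\widetilde\Theta(n^{1-s/k})$ rounds in the edge models (Theorems 8 and 13). The condition $k<2s$ is sharp: for $k\ge2s$ the exponent grows with the rank (Theorem 18).

For ordinary cliques in uniform hypergraphs, we also settle the range beyond this threshold.

**Theorem 2 (Informal).** *For constants $k>r\ge3$, the round complexity of enumerating $k$-cliques in $r$-uniform hypergraphs in each edge model is*
$$\widetilde\Theta(n^{1-1/r})\ \text{ if } 2r\le k\le r^2,\qquad\qquad \widetilde\Theta(n^{1-r/k})\ \text{ otherwise.}$$
*In the first case, the lower bound holds even for detecting a $k$-clique.*

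For example, when $r=3$ the exponents for $k=4,5,\dots,10$ are $\frac14,\frac25,\frac23,\frac23,\frac23,\frac23,\frac7{10}$. The plateau does not appear for graphs, because $2r=r^2$ when $r=2$.

### 1.2 Related Work

Dolev, Lenzen and Peled [12] enumerated subgraphs in the CLIQUE model by partitioning the vertices and assigning tuples of parts to processors. Chang, Pettie, Saranurak and Zhang [9] carried this idea to CONGEST using expander decomposition and the expander routing of [16, 17]. We follow their framework, with the deterministic decomposition of Chang and Saranurak [10] and the deterministic routing of Chang, Huang and Su [8]. Simulating a PRAM on an expander is an idea of Ghaffari and Li [17].

Our load balancing is a variant of the *partition trees* of [5, 6], which Censor-Hillel, Leitersdorf and Vulakh [7] used for deterministic clique listing in CONGEST. Those constructions concern simple graphs, where the number of vertices bounds the load that one vertex can cause. Treating overloaded values separately is common in parallel join algorithms, including that of Koutris, Beame and Suciu for Loomis–Whitney joins [20]. Dyadic boxes were used for joins in [1].

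Our algorithm for large cliques adapts the strategy of Censor-Hillel, Chang, Le Gall and Leitersdorf [4], which builds on Eden et al. [13]. From these works we take three ideas: importing outside edges into a cluster, deferring the edges for which this is too expensive, and partitioning inside and outside vertices at different granularities.

Our first lower bound extends the information-theoretic arguments of [2, 15, 18, 21]. The second generalizes the $\widetilde\Omega(\sqrt n)$ bound of Czumaj and Konrad [11] for clique detection in graphs.

### 1.3 Technical Overview

**Triangles and simplices.** We decompose an incidence graph of the hypergraph into expanders. Unlike the primal graph used in [2], this graph retains the bandwidth of parallel edges. The remaining obstacle, pointed out in [2], is to make each vertex receive only about $n^{1/3}$ times its degree. Pair degrees range from $1$ to $n^{r-2}$, so a vertex partition that balances the load need not exist.

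We split the space of vertex tuples into boxes, one coordinate at a time. This fails only when a single vertex $v$ lies in too many of the edges of the current box. Those same edges give $v$ enough bandwidth to collect the missing data and finish the job itself. The boxes are dyadic, so each edge is charged for only polylogarithmically many of them.

**Larger cliques.** When $k\ge2r$, a clique with an edge inside a cluster may also have an edge entirely outside it. We assign each edge to one of its $(r-1)$-subsets. Such a subset either sends its edges to the cluster, or has so few neighbors there that it can ask the cluster to postpone every edge among them. With a budget of about $n^{1-1/r}$ rounds, only a small fraction of the edges is postponed. A reduction from set disjointness shows that this budget is necessary.

## 2 Preliminaries

### 2.1 Hypergraph Definitions

Let $H=(V,E)$ be a hypergraph with $n$ vertices and rank at most $r$, meaning that every edge has at most $r$ vertices. Fix constants $2\le s\le r$ and $k>s$. The notation $\widetilde O$ hides polylogarithmic factors in $n$, which may depend on these constants.

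**Definition 3.** A **$(k,s)$-clique** is a set $K$ of $k$ vertices together with pairwise distinct edges $e_S\supseteq S$, one for each $s$-subset $S$ of $K$. It is **induced** if $e_S\cap K=S$ for all $S$.

These are the Berge copies of the complete $s$-uniform hypergraph on $k$ vertices. The triangles of [2] are the $(3,2)$-cliques. In an $r$-uniform hypergraph, a **$k$-clique** is a $(k,r)$-clique, and a **simplex** is an $(r+1)$-clique. To **enumerate** objects is to have each of them output by exactly one vertex.

A **record** is a pair $(S,e)$ with $e\in E$, $S\subseteq e$ and $|S|=s$. Its *vertices* are the elements of $S$. For a set $D$ of records, $\deg_D(v)$ is the number of records in $D$ having $v$ as a vertex.

A **configuration** is a $k$-set $K$ together with one record on each $s$-subset of $K$. A vertex that holds a configuration can check whether it is a $(k,s)$-clique, and whether it is induced. It therefore suffices to enumerate configurations.

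### 2.2 Computational Models

As in [2], messages have $\Theta(\log n)$ bits, and each vertex initially knows the vertex sets of its incident edges. Identifiers are strings of $\ell=O(\log n)$ bits, and vertices are ordered by identifier. We assume that $n$ and $\ell$ are known. Local computation is free. A *word* is $O(\log n)$ bits, so a record fits in a word.

In a round of EC, for each edge $e$ and all $u,v\in e$, the vertex $u$ may send a message to $v$ through $e$. The other edge models are EDGE BROADCAST, UNICAST, SOLOCAST and PAIRCAST. In the last of these, just one pair of vertices uses each edge per round. In PC each pair of adjacent vertices has one channel, and in CLIQUE every pair of vertices has one.

We use two simulations from [2, Propositions 6 and 7]. The edge models simulate one another with overhead $O(r^2)$, and PC simulates EC with overhead $O(n^{r-2})$. We therefore describe all algorithms in EC.

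### 2.3 Computing in Clusters

We use the following results for $N$-node graphs in CONGEST.

**Theorem 4** ([10, Theorem 1.1 and the tradeoff following it]). *For all constants $\varepsilon,\gamma>0$, a deterministic $O(N^\gamma)$-round algorithm removes at most an $\varepsilon$ fraction of the edges so that each remaining component with an edge has conductance at least $1/\operatorname{polylog}N$.*

**Theorem 5** ([8, Theorem 1.1]). *Fix a constant $\gamma>0$. A graph of conductance $\phi$ can be preprocessed deterministically in $O(N^\gamma)+\operatorname{poly}(\phi^{-1},\log N)$ rounds so that the following holds. Any set of messages in which each node $v$ is the source and the destination of at most $\deg(v)$ messages can be delivered deterministically in $\operatorname{poly}(\phi^{-1},\log N)$ rounds.*

Let $R$ be a set of records, each known to its vertices. The **incidence graph** $I(R)$ has node set $V\cup R$, with a link from each record to each of its $s$ vertices. The smallest vertex of a record simulates the record's node. An edge of $H$ carries $O(1)$ records, so a CONGEST round on $I(R)$ takes $O(1)$ rounds of EC.

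Regard $I(R)$ as padded with isolated nodes to a known size $N=\Theta(n^r)$. Apply Theorem 4 with $\varepsilon=1/(24s)$ and $\gamma=1/(rk)$. This takes $O(n^{1/k})$ rounds. We call the resulting components with at least one link **clusters**, and make three definitions for a cluster $C$.

- As in [10], its **core** $V_C$ consists of the vertices $v\in V$ in $C$ with $\deg_C(v)\ge\deg_R(v)/2$. Distinct clusters have disjoint cores.
- A record is **internal** to $C$ if all its vertices lie in $V_C$.
- $D_C$ is the set of records of $R$ with at least one vertex in $V_C$.

**Lemma 6.** *At most $|R|/8$ records are not internal to any cluster.*

*Proof.* At most $\varepsilon s|R|$ links are removed. A record that is not internal has lost a link or has a vertex that is in no core. Such a vertex has lost more than half of its links, so the degrees of these vertices sum to at most $2\varepsilon s|R|$. The total is at most $3\varepsilon s|R|=|R|/8$. ∎

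For each $x\in D_C$, cluster $C$ creates an **agent**, hosted by the smallest vertex of $x$ in $V_C$. A vertex $v$ hosts at most $\deg_R(v)\le2\deg_C(v)$ agents. Over all clusters, a record has at most $s$ agents. Hence, in $O(1)$ rounds, every agent can exchange a word with every vertex of its record. In particular, it learns whether its record is internal.

**Lemma 7.** *Let $M=|D_C|\ge1$ and $1\le L\le n^{O(1)}$. After $\widetilde O(n^{1/k})$ rounds of preprocessing, all clusters can simultaneously do either of the following in $\widetilde O(L)$ rounds of EC.*

1. *Simulate one step of a CREW PRAM with $O(LM)$ processors and memory words, of which each agent holds $O(L)$.*
2. *Deliver a list of words from this memory to vertices of $H$, provided that at most $L\deg_{D_C}(v)$ words are addressed to each $v$. The recipients need not belong to $C$.*

*Proof.* A cluster has polylogarithmic diameter, by its conductance. It builds a BFS tree, renames its nodes consecutively, and runs the preprocessing of Theorem 5.

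The *address* of an agent is its host together with its index at that host. Using the tree, number the agents $1,\dots,M$ in preorder, and tell each the addresses of its predecessor and successor. Suppose each agent sends at most one word, to a known address, and receives at most one word. Splitting the words by the parities of the source and destination indices gives four instances of Theorem 5. Thus, by pointer doubling, agent $i$ learns the addresses of all agents $i\pm2^j$ in $\widetilde O(1)$ rounds. Afterwards, shifting one word per agent by a power of two takes $\widetilde O(1)$ rounds.

Prefix computations and Batcher's odd–even mergesort [3] use polylogarithmically many such shifts. With $O(L)$ words per agent, and with comparators replaced by merging and splitting blocks, they take $\widetilde O(L)$ rounds. To simulate the reads of a PRAM step, sort the requests together with the memory words by location, copy values by a prefix computation, and sort back. Writes are handled in the same way. This proves (1).

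For (2), sort the list by recipient and cut the words for $v$ into blocks of size at most $L$. Give the $i$th block to the agent of the $i$th record of $D_C$ having $v$ as a vertex. Each agent gets at most $s$ blocks, and forwards them in $O(L)$ rounds. ∎

All our running times are bounded by known functions of $n$, so different clusters stay synchronized.

## 3 Triangle and Simplex Enumeration in the Edge Models

### 3.1 Enumeration Algorithm

**Theorem 8.** *Let $2\le s\le r$ and $s<k<2s$ be constants. The $(k,s)$-cliques, or the induced $(k,s)$-cliques, of a hypergraph of rank at most $r$ can be enumerated deterministically in $\widetilde O(n^{1-s/k})$ rounds of each edge model, and in $\widetilde O(n^{r-1-s/k})$ rounds of PC.*

The choices $(k,s)=(3,2)$ and $(k,s)=(r+1,r)$ give Theorem 1. In particular, they answer Question 1 of [2].

**Corollary 9.** *For constant $r\ge2$, triangles can be enumerated deterministically in $\widetilde O(n^{1/3})$ rounds of EC, and simplices in $\widetilde O(n^{1/(r+1)})$ rounds.*

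We first describe how to partition the space of $k$-tuples. A **cell** is the set of all $\ell$-bit strings with a given prefix. The cells form a binary tree with $\ell+1$ levels. A **box** of length $j$ is a tuple $A=(A_1,\dots,A_j)$ of cells, which we identify with their product. For $J\subseteq[j]$, we write $A_J$ for the subtuple indexed by $J$.

Let $D$ be a set of records and $A$ a box of length $j\le s$. The **weight** $w_D(A)$ is the number of tuples $(x,u_1,\dots,u_j)$ in which $x\in D$ and $u_1,\dots,u_j$ are distinct vertices of $x$ with $u_i\in A_i$. Let $D(A)$ be the set of records occurring in these tuples. Then $|D(A)|\le w_D(A)$, and the empty box has weight $|D|$.

For a box $A$ of length less than $s$ and a vertex $v$, we have
$$\sum_{X\text{ on one level}}w_D(A,X)\le s\,w_D(A),\qquad w_D(A,\{v\})\le(s-1)!\,\deg_D(v).\tag{1}$$
Each vertex lies in exactly $\ell+1$ cells. Summing over all boxes of length less than $s$ therefore gives
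$$\sum_{A}w_D(A,\{v\})\le s!\,(\ell+1)^{s-1}\deg_D(v).\tag{2}$$

We state the partition lemma in the generality needed for Section 4. Fix $\lambda>0$ and a constant number of **constraints** $(D,Q,p)$. Here $D$ is a set of records, $Q\subseteq[k]$, $p\ge1$, and $|D|\le\lambda p^s$. Assume that the sets $Q$ cover $[k]$, and let $p_i$ be the largest $p$ among the constraints with $i\in Q$. A box $A$ of length $i\le k$ is **balanced** if
$$w_D(A_J)\le\lambda p^{s-|J|}$$
for every constraint and every $J\subseteq Q\cap[i]$ with $|J|\le s$. The empty box is balanced.

**Lemma 10.** *There is a family $\mathcal B$ of $O(p_1\cdots p_k\log^kn)$ pairwise disjoint balanced boxes of length $k$ with the following property. Suppose $(v_1,\dots,v_k)$ lies in no box of $\mathcal B$. Then there are an index $i$, a balanced box $A$ of length $i-1$ containing $(v_1,\dots,v_{i-1})$, a constraint $(D,Q,p)$, and a set $J\subseteq[i-1]$ with $|J|<s$, such that*
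$$w_D(A_J,\{v_i\})>\lambda p^{s-|J|-1}.\tag{3}$$
*A deterministic CREW PRAM computes $\mathcal B$ in polylogarithmic time with $\widetilde O(p_1\cdots p_k+\sum|D|)$ processors and memory.*

*Proof.* We start from the empty box and add one coordinate at a time. Given a balanced box $A$ of length $i-1$, call a cell $X$ *bad* if $(A,X)$ is not balanced. This means that $w_D(A_J,X)>\lambda p^{s-|J|-1}$ for some constraint with $i\in Q$ and some $J\subseteq Q\cap[i-1]$ with $|J|<s$.

Fix the constraint, the set $J$, and a level of cells. By (1), the weights $w_D(A_J,X)$ on this level sum to at most $s\lambda p^{s-|J|}$, so at most $sp$ of them exceed the threshold. Hence there are $O(p_i\log n)$ bad cells in total. The parent of a bad cell is also bad.

Replace $A$ by the boxes $(A,X)$, where $X$ ranges over the maximal cells that are not bad. Each such $X$ is the root or a child of a bad cell, so there are $O(p_i\log n)$ of them. They are disjoint, and they cover every $v$ for which $\{v\}$ is not bad. After $k$ steps we obtain $\mathcal B$. If a tuple is not covered, then (3) holds at the first coordinate at which it is lost.

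To compute $\mathcal B$, each record lists the $\widetilde O(1)$ boxes to whose weight it contributes. Sorting these lists gives a table of all nonzero weights $w_D(A)$, in which each set $D(A)$ occupies a contiguous segment. Whether a box is balanced can then be tested by $O(1)$ binary searches. For all current boxes in parallel, descend the tree of cells level by level, keeping only bad cells active. Processors are allocated by prefix sums. ∎

The next lemma is the main step. It shows that a vertex at which the partition fails can take over the affected configurations.

**Lemma 11.** *In $\widetilde O(n^{1-s/k})$ rounds of EC, all clusters $C$ can simultaneously enumerate the configurations whose records all lie in $D_C$ and include a record internal to $C$.*

*Proof.* Write $D=D_C$ and $M=|D|$, and assume $M\ge1$. Let $\nu\le\min\{n,sM\}$ be the number of vertices $v$ with $\deg_D(v)>0$. Set
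$$p=\nu^{1/k},\qquad\lambda=M/p^s,\qquad T=p^{k-s}\le n^{1-s/k}.$$
Note that $\lambda\ge1/s$. Apply Lemma 10 with the single constraint $(D,[k],p)$. A box $A$ is then balanced exactly when $w_D(A_J)\le M/p^{|J|}$ for all $J$ with $|J|\le s$. In particular, subtuples of balanced boxes are balanced.

Call a pair $(A,v)$ **critical** if $A$ is a balanced box of some length $j<s$ and
$$w_D(A,\{v\})>M/p^{j+1}.$$
For every critical pair, we **mark** $v$ in each record of $D(A,\{v\})$. From now on, each record carries its marks, the name of $C$, and a bit saying whether it is internal to $C$.

*Deliveries.* The cluster sends three kinds of data.

- **(a)** Every vertex receives the records of $D$ of which it is a vertex.
- **(b)** For each critical pair $(A,v)$, with $A$ of length $j$, the vertex $v$ receives $D(A_J)$ for every $J\subseteq[j]$ with $|J|\ge j+1-(k-s)$.
- **(c)** Each vertex $v$ is given $\lfloor\nu\deg_D(v)/M\rfloor$ slots, and the boxes of $\mathcal B$ are spread evenly over the slots. The owner of a box $A$ receives $A$ and the sets $D(A_J)$ for all $s$-subsets $J$ of $[k]$.

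*Cost.* We claim that each vertex $v$ receives $\widetilde O(T\deg_D(v))$ words. This is clear for (a). In (b), the box $A$ is balanced and the pair $(A,v)$ is critical, so
$$|D(A_J)|\le\frac M{p^{|J|}}\le p^{k-s}\,\frac M{p^{j+1}}<T\,w_D(A,\{v\}).$$
Summing over $J$ and $A$ and applying (2) gives the claim for (b).

In (c), the degrees $\deg_D(v)$ sum to $sM$, so there are at least $s\nu-\nu\ge\nu$ slots. There are $\widetilde O(p^k)=\widetilde O(\nu)$ boxes, so each slot gets $\widetilde O(1)$ of them. A box costs $O(\lambda)$ words. Hence $v$ receives $\widetilde O(\lambda\nu\deg_D(v)/M)=\widetilde O(T\deg_D(v))$ words.

The critical pairs and the marks can be read from the table built in Lemma 10. Each set to be delivered is a segment of that table, and prefix sums expand these segments into a list of addressed words. The whole computation takes polylogarithmic time on a PRAM of size $\widetilde O(TM)$. By Lemma 7, computing and delivering the list takes $\widetilde O(T)$ rounds after preprocessing.

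*Correctness.* Consider a configuration $\kappa$ with vertices $v_1<\dots<v_k$ and all records in $D$. We name one vertex responsible for $\kappa$.

Suppose first that some record $x$ of $\kappa$ has a marked vertex $v$. We show that $v$ receives all of $\kappa$. By the definition of a mark, there are a critical pair $(A,v)$ and distinct vertices $u_1,\dots,u_j\ne v$ of $x$ with $u_t\in A_t$ for all $t$. The records of $\kappa$ having $v$ as a vertex arrive by (a). Any other record $y$ of $\kappa$ omits $v$ and exactly $k-s-1$ further vertices of $\kappa$. So the set
$$J=\{t: u_t\text{ is a vertex of }y\}$$
has size at least $j-(k-s-1)$. Since $y\in D(A_J)$, it arrives by (b). In this case, the smallest vertex marked in any record of $\kappa$ is responsible.

Suppose now that no record of $\kappa$ has a mark. Then $(v_1,\dots,v_k)$ lies in a box of $\mathcal B$. Otherwise, (3) would make $(A_J,v_i)$ critical, and $v_i$ would be marked in the record of $\kappa$ on any $s$-set containing $\{v_t:t\in J\}\cup\{v_i\}$. The box is unique, and its owner receives all of $\kappa$ by (c). In this case, the owner is responsible.

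A vertex holding all records of $\kappa$ sees their marks and knows its own boxes. It can therefore tell whether it is responsible. If it is, it outputs $\kappa$ provided that some record of $\kappa$ is internal to $C$. ∎

*Proof of Theorem 8.* Let $R$ initially contain all records. In each phase, compute the clusters of $I(R)$, apply Lemma 11, and delete all internal records from $R$. By Lemma 6, $R$ is empty after $O(\log n)$ phases. Each phase takes $\widetilde O(n^{1/k}+n^{1-s/k})=\widetilde O(n^{1-s/k})$ rounds.

Fix a configuration $\kappa$, and consider the first phase in which one of its records $x$ is internal to some cluster $C$. All records of $\kappa$ are still in $R$. Since $k<2s$, each of them shares a vertex with $x$. Hence all of them lie in $D_C$, and none is internal to another cluster. So $\kappa$ is output exactly once in this phase. It is not output earlier, when it has no internal record, or later, when $x$ has been deleted.

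The bounds for the other models follow from the simulations in Section 2.2. ∎

**Remark 12.** For triangles in EC, the rank need not be constant if $|E|\le n^c$ for a known constant $c$. Each record $(\{u,v\},e)$ has its own channel between $u$ and $v$, and it can be named by $u$, $v$ and a port number. The incidence graph has $n^{O(1)}$ nodes and is simulated with constant overhead, so we need only choose $\gamma$ according to $c$. Carrying the vertex list of $e$ with each record costs a factor $O(r)$. This gives $\widetilde O(rn^{1/3})$ rounds for any known rank bound $r$, with hidden factors independent of $r$.

### 3.2 Enumeration Lower Bound

For triangles and simplices, the following bounds are due to [2]. We need them for all $k$ and $s$.

**Theorem 13.** *Let $2\le s\le r$ and $k>s$ be constants. Enumerating the $(k,s)$-cliques, or the induced ones, of $r$-uniform hypergraphs with success probability $2/3$ requires $\Omega(n^{1-s/k}/\log n)$ rounds in the edge models, and $\Omega(n^{r-1-s/k}/\log n)$ rounds in CLIQUE and PC.*

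*Proof.* Include each $r$-subset of $V$ in $E$ independently with probability $1/2$, and number ports lexicographically. Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ over $H$.

Let $b=\binom ks$. There are $\Theta(n^{k+(r-s)b})$ potential induced $(k,s)$-cliques. Each is present with probability $2^{-b}$, and only an $O(n^{-r})$ fraction of the pairs share an edge. By Chebyshev's inequality, a constant fraction of them is present with probability $1-o(1)$. If this happens and the algorithm succeeds, some vertex outputs $\Omega(n^{k-1+(r-s)b})$ cliques. Let $E'$ be the set of edges in its output.

For distinct $u_1,\dots,u_s$, let $f(u_1,\dots,u_s)$ be $n^{s-r}$ times the number of edges of $E'$ containing these vertices. Set $f=0$ on all other tuples. Then $0\le f\le1$ and $\sum f\le r!\,n^{s-r}|E'|$. Each element of $[k]$ lies in $a=\binom{k-1}{s-1}$ of the $s$-subsets of $[k]$, and $b/a=k/s$. Finner's generalization of Hölder's inequality [14] gives the middle inequality in
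$$\Omega(n^{k-1})\le\sum_{v\in V^k}\ \prod_{J\in\binom{[k]}s}f(v_J)\le\Big(\sum_{u\in V^s}f(u)^a\Big)^{b/a}\le\big(r!\,n^{s-r}|E'|\big)^{k/s}.$$
Thus $|E'|=\Omega(n^{r-s/k})$.

After $t$ rounds, the input and received messages of a vertex take at most $2^\beta$ values. Here $\beta=O((t+1)n^{r-1}\log n)$ in EC, and $\beta=O(n^{r-1}+tn\log n)$ in CLIQUE and PC. Each value determines the set of edges in that vertex's output. A fixed family of at least $\beta+2\log_2n$ sets is contained in $E$ with probability at most $2^{-\beta}n^{-2}$. By a union bound over vertices and values, with probability at least $1-1/n$ no correct output contains that many edges.

All these events occur together with positive probability. Hence $\beta=\Omega(n^{r-s/k})$. Since $n^{r-1}=o(n^{r-s/k})$, both bounds follow. ∎

## 4 Enumeration of Larger Cliques

Theorems 8 and 13 prove Theorem 2 for $k<2r$. The remaining cases follow from Theorem 13 and the two theorems of this section.

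### 4.1 Clique Enumeration Algorithm

**Theorem 14.** *For constants $r\ge3$ and $k\ge2r$, the $k$-cliques of an $r$-uniform hypergraph can be enumerated deterministically in $\widetilde O(n^{1-1/r}+n^{1-r/k})$ rounds of each edge model.*

Here $s=r$, so records are just edges. A **face** of an $r$-set is one of its $(r-1)$-subsets. We need an elementary statement of Kruskal–Katona type.

**Lemma 15.** *Let $\mathcal F$ be a family of $r$-sets, and let $t>0$. Suppose that $\mathcal F$ has at most $t^r/r!$ members, or that its members have at most $t^{r-1}/(r-1)!$ distinct faces. Then each member can be assigned to one of its faces so that no face gets more than $t$ members. If $\mathcal F\subseteq E$ and each member is known to its vertices, the assignment can be computed in $O(1)$ rounds of EC.*

*Proof.* Put $\mathcal F_0=\mathcal F$. In step $i=0,1,\dots$, every face lying in at most $t$ members of $\mathcal F_i$ claims these members, with ties broken lexicographically. Let $\mathcal F_{i+1}$ consist of the unclaimed members. A face gets members in at most one step, so it gets at most $t$ in total.

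Suppose $\{v_1,\dots,v_r\}\in\mathcal F_j$, where $1\le j\le r$. There are more than $t$ choices of $u_1$ with $\{u_1,v_2,\dots,v_r\}\in\mathcal F_{j-1}$. For each of them, there are more than $t$ choices of $u_2$ with $\{u_1,u_2,v_3,\dots,v_r\}\in\mathcal F_{j-2}$, and so on. We obtain more than $t^j$ sequences $(u_1,\dots,u_j)$, and hence more than $t^j/j!$ distinct $j$-subsets of members of $\mathcal F$. Taking $j=r$ or $j=r-1$, as appropriate, shows that $\mathcal F_r$ is empty.

If $\mathcal F\subseteq E$, each vertex of a face knows all members containing that face. So each step takes $O(1)$ rounds. ∎

Let $T=\lceil3r\,n^{\max\{1-1/r,\,1-r/k\}}\rceil$. Then
$$T^r\ge27\,r!\,n^{r-1}\qquad\text{and}\qquad T^k\ge n^{k-r}.\tag{4}$$

The algorithm works in phases. A phase starts with a set $R$ of remaining edges and a known bound $m\ge|R|$. Initially $R=E$ and $m=n^r$. The phase deletes edges so that at most $m/2$ remain, and enumerates exactly those cliques of $R$ that lose an edge. It has four steps.

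**Step 1: light vertices.** Call $v$ *light* if $\deg_R(v)\le T^{r-1}$. A *candidate* of $v$ is an $r$-set $f\not\ni v$ such that $g\cup\{v\}\in R$ for every face $g$ of $f$. The candidates of a light vertex $v$ have at most $T^{r-1}$ distinct faces. By Lemma 15, $v$ can locally assign them to faces, with at most $rT$ per face. Through the edge $g\cup\{v\}$, it asks a vertex of $g$ which of the candidates assigned to $g$ belong to $R$.

After $O(T)$ rounds, every light vertex knows all cliques of $R$ containing it. Each such clique is output by its smallest light vertex. We then delete all edges containing a light vertex.

The remaining edges cover at most $\nu=\min\{n,\,rm/T^{r-1}\}$ vertices. If $m\ge\nu^r$, then at most $\nu^r/r!\le m/2$ edges remain, and the phase ends. Otherwise put
$$d=m/\nu\ge T^{r-1}/r,\qquad\rho=m/\nu^r<1.$$

**Step 2: dense clusters.** Compute the clusters of $I(R)$. Call $C$ *dense* if $V_C\neq\emptyset$ and $C$ has at least $|V_C|d/8$ internal edges. A cluster has at most $|V_C|^r$ internal edges, so a dense cluster satisfies
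$$|V_C|\ge(d/8)^{1/(r-1)}=\Omega(T).\tag{5}$$

**Step 3: vetoes and uploads.** Apply Lemma 15 to $R$ with $t=(r!\,m)^{1/r}$. Let $a(g)\le t$ be the number of edges assigned to the face $g$. For a dense cluster $C$ and a face $g$ disjoint from $V_C$, define
$$\Gamma_C(g)=\{u\in V_C: g\cup\{u\}\in R\}.$$
The smallest vertex of $g$ acts for $g$. It knows $\Gamma_C(g)$, and it can send words to the agents in $C$ of the edges $g\cup\{u\}$ with $u\in\Gamma_C(g)$. An agent serves at most one such face, namely its edge minus $V_C$. If $\Gamma_C(g)$ is nonempty, then $g$ does one of two things, spreading its messages evenly over these agents.

- If $a(g)\le T|\Gamma_C(g)|$, it **uploads** its assigned edges to $C$. Each agent gets at most $T$ edges.
- Otherwise, it **vetoes** all $r$-subsets of $\Gamma_C(g)$ by sending their list to $C$. In this case $|\Gamma_C(g)|<t/T$. By (4), each agent gets at most $|\Gamma_C(g)|^{r-1}\le r!\,n^{r-1}/T^{r-1}\le T$ sets.

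An edge is **good** if it is internal to a dense cluster and is not vetoed. The vetoes are sent first. Each dense cluster finds its good edges by sorting, and informs their vertices. From then on, every good edge carries a label naming its cluster. The uploads are sent afterwards, with these labels. By Lemma 7, this step takes $\widetilde O(T)$ rounds.

**Step 4: listing.** Enumerate the cliques of $R$ that contain a good edge, and delete the good edges.

The next two lemmas show that few edges survive the phase and that Step 4 is fast.

**Lemma 16.** *At most $m/2$ edges of $R$ are not good.*

*Proof.* By Lemma 6, at most $m/8$ edges are not internal. The clusters that are not dense have at most $\nu d/8=m/8$ internal edges in total. By (4), the number of edges vetoed in one dense cluster is at most
$$\sum_g\Big(\frac{a(g)}T\Big)^r\le\frac{m\,t^{r-1}}{T^r}\le\frac{m\,r!\,\rho^{(r-1)/r}\nu^{r-1}}{T^r}\le\frac m{27}\,\rho^{(r-1)/r}.$$
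By (5), the number of dense clusters is at most
$$\nu\,(8/d)^{1/(r-1)}=(8/\rho)^{1/(r-1)}\le3\rho^{-1/(r-1)}.$$
For $r\ge3$ we have $(r-1)/r\ge1/(r-1)$. Since $\rho<1$, at most $m/9$ edges are vetoed overall. Finally, $m/8+m/8+m/9<m/2$. ∎

**Lemma 17.** *Step 4 can be performed in $\widetilde O(T)$ rounds.*

*Proof.* Fix a dense cluster $C$. Write $D=D_C$ and $M=|D|$, and let $F$ be the set of edges uploaded to $C$. Then $M\le m$ and $|F|\le\min\{m,TM\}$.

Let $K$ be a clique containing a good edge $e$ of $C$. We first show that all its edges lie in $D\cup F$. The edges of $K$ that meet $V_C$ lie in $D$. Let $f$ be an edge of $K$ disjoint from $V_C$, assigned to its face $g$. Since $K$ is a clique, $e\subseteq\Gamma_C(g)$. The edge $e$ was not vetoed, so $g$ uploaded its edges, and $f\in F$.

Set
$$\lambda=rTd,\qquad p_D=\max\{1,(M/\lambda)^{1/r}\},\qquad p_F=\max\{1,(m/\lambda)^{1/r}\}.$$
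Then $p_D\le p_F$. Apply Lemma 10 with the two constraints $(D,[k],p_D)$ and $(F,\{r+1,\dots,k\},p_F)$. By (1), the left side of (3) is at most $(r-1)!\binom{n-1}{r-1}\le n^{r-1}$. The right side is at least $\lambda\ge T^r\ge n^{r-1}$. So (3) never holds, and $\mathcal B$ covers every $k$-tuple of vertices.

Next we count the boxes. Density and (5) give $M\ge|V_C|d/8=\Omega(\lambda)$, so $p_D^r=O(M/\lambda)$. Also $m/\lambda\le n/T$, so (4) gives $p_F^{k-r}\le T$. Therefore
$$|\mathcal B|=\widetilde O(p_D^r\,p_F^{k-r})=\widetilde O(TM/\lambda)=\widetilde O(M/d).$$

Give each $v\in V_C$ exactly $\lfloor16\deg_D(v)/d\rfloor$ slots. Every edge of $D$ meets $V_C$, so there are at least $16M/d-|V_C|\ge8M/d$ slots. Spread the boxes evenly, with $\widetilde O(1)$ per slot. The owner of a box $A$ receives $A$, the sets $D(A_J)$ for all $r$-subsets $J$ of $[k]$, and the sets $F(A_J)$ for all $r$-subsets $J$ of $\{r+1,\dots,k\}$.

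Each box costs $O(\lambda)$ words, so $v$ receives $\widetilde O(\lambda\deg_D(v)/d)=\widetilde O(T\deg_D(v))$ words. As in Lemma 11, the list is computed in polylogarithmic time on a PRAM of size $\widetilde O(TM)$. By Lemma 7, computing and delivering it takes $\widetilde O(T)$ rounds.

Finally, let $K$ be a clique with a good edge. Let $e$ be its lexicographically first good edge, and let $C$ be the cluster of $e$. Form a tuple by listing $e$ in increasing order, followed by $K\setminus e$ in increasing order. Exactly one box of $C$ contains this tuple. The edges of $K$ in $F$ avoid $e$, so they use only the last $k-r$ coordinates. Hence the owner of this box receives every edge of $K$. From the labels it can determine $e$, $C$ and the tuple. We let this vertex, and no other, output $K$. ∎

*Proof of Theorem 14.* By Lemma 16, we may halve $m$ after each phase, so no edges remain after $O(\log n)$ phases. Each phase takes $\widetilde O(T)$ rounds. A clique is output exactly once, in the step in which it first loses an edge. ∎

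### 4.2 Clique Enumeration Lower Bound

**Theorem 18.** *Let $2\le s\le r$ and $k\ge2s$ be constants. In the edge models, enumerating the $(k,s)$-cliques, or the induced ones, of hypergraphs of rank at most $r$ with success probability $2/3$ requires*
$$\Omega(n^{r-s+1-1/s}/\log n)$$
*rounds. For $s=r$, the resulting bound $\Omega(n^{1-1/r}/\log n)$ holds even for detecting a $k$-clique in an $r$-uniform hypergraph.*

Detection means that some vertex accepts if and only if a clique exists.

*Proof.* We reduce from two-party set disjointness. Its randomized communication complexity is linear in the size of the universe [19].

Let $q=\Theta(n^{1/s})$ be an integer. The vertex set consists of

- classes $U_1,\dots,U_s$ and $W_1,\dots,W_s$, each a copy of $[q]^s$;
- a set $Z$ of $k-2s$ vertices, each forming its own class;
- two sets $Y$ and $Y'$ of size $q^s$, with a fixed bijection $y\mapsto y'$;
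- isolated vertices that bring the total to $n$.

For a matrix $X\in[q]^{s\times s}$, let $U_X$ be the $s$-set whose vertex in $U_i$ is the $i$th row of $X$. Let $W_X$ be the $s$-set whose vertex in $W_j$ is the $j$th column of $X$. The *fixed edges* are the $s$-subsets of $U_X\cup W_X\cup Z$ other than $U_X$ and $W_X$, over all $X$.

Up to $O(1)$ choices, a fixed edge with $i$ rows and $j$ columns is determined by $s(i+j)-ij$ matrix entries. Either $i+j\le s-1$, or $i+j=s$ with $i,j\ge1$. In both cases this number is at most $s^2-s+1$. So there are $O(q^{s^2-s+1})=O(n^{s-1+1/s})$ fixed edges.

The universe consists of the pairs $(X,P)$, where $P$ is an $(r-s)$-subset of $Y$. It has size $\Theta(n^r)$. For each $(X,P)$ in her set, Alice adds the edge $U_X\cup P$. For each $(X,P)$ in his set, Bob adds the edge $W_X\cup P'$. Bob simulates $W_1,\dots,W_s$ and $Y'$, and Alice simulates the other vertices. Only fixed edges meet both sides, so a round of EC costs $O(n^{s-1+1/s}\log n)$ bits of communication.

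If $(X,P)$ belongs to both sets, then $U_X\cup P$ and $W_X\cup P'$, together with fixed edges, form an induced $(k,s)$-clique on $U_X\cup W_X\cup Z$. One of the players sees this clique in the output. Conversely, a clique containing such a pair of edges shows that the sets intersect. Hence a $t$-round algorithm satisfies $t\,n^{s-1+1/s}\log n=\Omega(n^r)$, which is the claimed bound.

Now let $s=r$. The hypergraph is $r$-uniform, and the vertices of $Y\cup Y'$ are isolated. No edge contains two vertices of the same class, so a $k$-clique has the form $U_X\cup W_{X'}\cup Z$. The $i$th row of $X$ and the $j$th column of $X'$ then lie in a common edge, which must be fixed. This forces $X_{ij}=X'_{ij}$ for all $i$ and $j$. Since $U_X$ and $W_X$ are not fixed edges, $(X,\emptyset)$ belongs to both sets. Thus a $k$-clique exists exactly when the sets intersect. ∎

## 5 Discussion and Future Work

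For bounded rank, the complexity of triangle and simplex enumeration is now known up to polylogarithmic factors in CLIQUE, in PC, and in all five edge models. We have not tried to optimize these factors, whose exponents depend on $r$ and $k$.

For larger cliques, simulating Theorem 14 in PC matches Theorem 13 up to polylogarithmic factors when $k\ge r^2$. Our results leave a polynomial gap in PC for $2r\le k<r^2$.

**Question 1.** Can the $k$-cliques of an $r$-uniform hypergraph be enumerated in $\widetilde O(n^{r-1-r/k})$ rounds of PC when $2r\le k<r^2$?

A second direction is unbounded rank, where the edge models are no longer known to be equivalent. Remark 12 gives $\widetilde O(rn^{1/3})$ rounds for triangles in EC when there are polynomially many edges. We do not know the optimal dependence on $r$.

## References

1. M. Abo Khamis, H. Q. Ngo, C. Ré, A. Rudra. Joins via geometric resolutions: worst-case and beyond. arXiv:1404.0703.
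2. D. Adamson, W. Rosenbaum, P. G. Spirakis. Distributed triangle and simplex enumeration in hypergraphs. arXiv:2602.17834, 2026.
3. K. E. Batcher. Sorting networks and their applications. AFIPS Spring Joint Computer Conference, 1968.
4. K. Censor-Hillel, Y.-J. Chang, F. Le Gall, D. Leitersdorf. Tight distributed listing of cliques. SODA 2021.
5. K. Censor-Hillel, O. Fischer, T. Gonen, F. Le Gall, D. Leitersdorf, R. Oshman. Fast distributed algorithms for girth, cycles and small subgraphs. DISC 2020.
6. K. Censor-Hillel, D. Leitersdorf, E. Turner. Sparse matrix multiplication and triangle listing in the congested clique model. arXiv:1802.04789.
7. K. Censor-Hillel, D. Leitersdorf, D. Vulakh. Deterministic near-optimal distributed listing of cliques. PODC 2022.
8. Y.-J. Chang, S.-E. Huang, H.-H. Su. Deterministic expander routing: faster and more versatile. PODC 2024. arXiv:2405.03908.
9. Y.-J. Chang, S. Pettie, T. Saranurak, H. Zhang. Near-optimal distributed triangle enumeration via expander decompositions. J. ACM, 2021.
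10. Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. FOCS 2020. arXiv:2007.14898.
11. A. Czumaj, C. Konrad. Detecting cliques in CONGEST networks. DISC 2018.
12. D. Dolev, C. Lenzen, S. Peled. "Tri, tri again": finding triangles and small subgraphs in a distributed setting. DISC 2012.
13. T. Eden, N. Fiat, O. Fischer, F. Kuhn, R. Oshman. Sublinear-time distributed algorithms for detecting small cliques and even cycles. DISC 2019.
14. H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.
15. O. Fischer, T. Gonen, F. Kuhn, R. Oshman. Possibilities and impossibilities for distributed subgraph detection. SPAA 2018.
16. M. Ghaffari, F. Kuhn, H.-H. Su. Distributed MST and routing in almost mixing time. PODC 2017.
17. M. Ghaffari, J. Li. New distributed algorithms in almost mixing time via transformations from parallel algorithms. DISC 2018.
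18. T. Izumi, F. Le Gall. Triangle finding and listing in CONGEST networks. PODC 2017.
19. B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
20. P. Koutris, P. Beame, D. Suciu. Worst-case optimal algorithms for parallel query processing. ICDT 2016.
21. G. Pandurangan, P. Robinson, M. Scquizzato. On the distributed complexity of large-scale graph computations. SPAA 2018.
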